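# The Ordering Cones for Which the Multiobjective Finite Horizon Optimal Control Problem Has a Convergent Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of the minimal element set of a multiobjective finite horizon optimal control problem without state or terminal constraints. The dynamics and running cost are continuous, bounded, and Lipschitz in the state, with known bounds and a known modulus of continuity in the control. The ordering cone $D\subset\mathbf R^p$ is pointed, convex, and contains the origin, but need not be closed. We consider methods that use finitely many values of the dynamics and running cost for each approximation. A method that converges in the sense of Hausdorff for every problem exists if and only if $D$ is closed, $D\setminus\{0\}$ is open, or $p=2$ and $D$ is lexicographic. In these three cases, a fully discrete dynamic programming equation with a mesh-dependent order converges without any assumption on the objective space. For every cone, we also determine the number of successive limits needed to obtain one minimal element.

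**Key words.** multiobjective optimal control, dynamic programming, ordering cone, Hausdorff convergence, regularization, Baire class

**AMS subject classifications.** 49M25, 90C29, 49L20, 54H05

## 1. Introduction.

A controlled system is often judged by several criteria, such as energy, accuracy, and risk. The preferences between cost vectors are commonly described by a convex cone $D\subset\mathbf R^p$. The closed orthant gives Pareto optimality, the open orthant gives weak Pareto optimality, and other nonclosed cones express priorities among the criteria. Solving the problem means finding the set of minimal cost vectors. This set is unstable: an arbitrarily small discretization error can create minimal elements far from the true ones.

Guigue, Ahmadi, Hayes, and Langlois [7] approximate the minimal element set by discrete dynamic programming. Their main result [7, Proposition 7.1 and Corollary 7.2] gives Hausdorff convergence, as the state mesh is refined, to the minimal element set of the problem with a fixed time step. It assumes that $D$ is closed and that minimal and weakly minimal elements coincide at every stage and every state. As the time step tends to zero, they construct convergent sequences of discrete minimal elements [7, Proposition 5.7], but minimality of the limit is asserted only under further assumptions.

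Guigue [6] later proved, for $D=\mathbf R^p_+$, the Painlevé–Kuratowski convergence of the epigraphs produced by a finite scheme. Convergence of epigraphs does not imply Hausdorff convergence of the minimal element sets. Hamilton–Jacobi approaches to Pareto and weak Pareto fronts are developed in [3, 14] and, for static problems, in [15]. The regularization of static Pareto sets goes back at least to Molodtsov [16] and Nefedov [17]. For orders of lexicographic type, particular methods are known to handle two criteria and to fail with more [1, 18]. These works do not determine the cones for which a convergent method exists.

We answer this question for methods that use finitely many values of the data in each approximation. Under the boundedness and Lipschitz assumptions of [7], with known constants and a known modulus of continuity in the control, *a method that converges in the sense of Hausdorff for every problem exists if and only if $D$ is closed, $D\setminus\{0\}$ is open, or $p=2$ and $D$ is lexicographic* (Corollary 6.4).

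The sufficiency part improves the main result of [7]. After a change of the order in the dynamic programming equation, the assumption on weakly minimal elements is no longer needed. The limit is the minimal element set of the continuous problem, and time, state, control, and cost are discretized together. The necessity part, which is our main contribution, shows that no further cone can be added, whatever the method. For example, the open quadrant together with the origin and one edge admits no convergent method, although it lies between two cones that do.

Section 2 formulates the problem and the notion of a method. Section 3 contains the required facts about cones. The problem is discretized in section 4, and the convergence of dynamic programming is proved in section 5. Necessity is proved in section 6. In section 7, we determine for every cone the number of successive limits needed to obtain a single minimal element. For a closed cone, one limit suffices and comes with an error estimate. Section 8 treats some extensions, including the terminal constraints left aside in [7].

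## 2. The multiobjective optimal control problem.

Let $U$ be a nonempty compact subset of a Euclidean space, and let $F=(f,L):\mathbf R^n\times U\to\mathbf R^n\times\mathbf R^p$ be continuous. We assume that, for all $x,x',u$,
$$\|F(x,u)\|\le M_F,\qquad \|F(x,u)-F(x',u)\|\le K_F\|x-x'\|. \tag{2.1}$$
By compactness, there is a function $\vartheta$, with $\vartheta(r)\to0$ as $r\to0$, such that
$$\|F(x,u)-F(x,u')\|\le\vartheta(r)\quad\text{if }\|u-u'\|\le r\text{ and }\|x-x_0\|\le T(M_F+1). \tag{2.2}$$
Here $x_0$ is the initial state and $T>0$ is the horizon. A measurable control $u:[0,T]\to U$ determines a trajectory and a cost by
$$\dot x(t)=f(x(t),u(t)),\quad x(0)=x_0,\qquad J(u)=\int_0^TL(x(t),u(t))\,dt .$$
The objective space $Y(x_0)$ is the set of all costs.

An *order* is a set $P\subset\mathbf R^p$ with $P+P\subset P$ and $P\cap-P=\{0\}$. The minimal elements of $A\subset\mathbf R^p$ form the set
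$$\mathcal E(A,P)=\{y\in A:\ A\cap(y-P)=\{y\}\}.$$
Throughout, $D$ is a convex cone with $D\cap-D=\{0\}$. It need not be closed, and its interior may be empty.

**Problem (P).** Determine $V(x_0)=\mathcal E(\operatorname{cl}Y(x_0),D)$.

This set is nonempty, since every nonempty compact set has a minimal element [9], [7, Proposition 3.5].

**Definition 2.1.** Fix $p$ and $D$. An *algorithm* is given $n,U,T,x_0,M_F,K_F,\vartheta$. It evaluates $F$ exactly at finitely many points and returns a result based on this information. Each point, and the decision to stop, may depend on the earlier values. A *scheme* is a sequence of algorithms that return nonempty compact subsets of $\mathbf R^p$. It is *convergent* if these sets converge to $V(x_0)$ in the sense of Hausdorff for every problem (P).

The calculations made with the values of $F$ are unrestricted. When $U$ is finite, the procedure of [7] is an algorithm in this sense.

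**Definition 2.2.** The cone $D$ is *admissible* in each of the following cases:

(i) $D$ is closed.

(ii) $D\setminus\{0\}$ is open.

(iii) $p=2$ and $D=\{\ell_1>0\}\cup\{\ell_1=0,\ \ell_2\ge0\}$ for two independent linear functionals $\ell_1,\ell_2$.

## 3. Mathematical preliminaries.

Section 3.1 shows how to recover minimal elements from an approximate objective space when $D$ is admissible. Section 3.2 identifies two configurations, one of which occurs in every other cone.

We write $B$ for the closed unit ball, $\mathcal H$ for the Hausdorff distance between nonempty bounded sets, and $\partial D$ for the boundary of $D$ in $\mathbf R^p$. For subsets of a fixed bounded set, $\mathcal H(A_i,A)\to0$ if and only if two conditions hold: $\operatorname{dist}(y,A_i)\to0$ for every $y\in A$, and all cluster points of sequences $y_i\in A_i$ belong to $\operatorname{cl}A$.

We also use the *external stability* property $A\subset\mathcal E(A,P)+P$. It holds for every order when $A$ is finite. It holds for compact $A$ when $P$ is a closed pointed convex cone [7, Proposition 3.6].

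### 3.1. Perturbed orders for admissible cones.

If $D$ is closed, fix a linear functional $\ell$ with $\ell(v)\ge\|v\|$ on $D$. For $\eta>0$, set
$$D_\eta=\{v:\ \operatorname{dist}(v,D)\le\eta\,\ell(v)\}. \tag{3.1}$$
This is a convex cone containing $D$. It is pointed, because $\pm v\in D_\eta$ forces $\ell(v)=0$ and then $\pm v\in D$.

For an admissible cone and $\delta>0$, define the order
$$P_\delta=\begin{cases}D_{\sqrt\delta}&\text{in case (i)},\\ \{0\}\cup\{v:\ v+2\delta B\subset D\setminus\{0\}\}&\text{in case (ii)},\\ \{0\}\cup\{\ell_1+\sqrt\delta\,\ell_2>0\}&\text{in case (iii)}.\end{cases} \tag{3.2}$$
These devices are classical: a dilating cone in the sense of Henig [10], approximate weak minimality, and Tikhonov regularization. The next proposition is in the tradition of [16, 17]. We prove it in the form needed for dynamic programming.

**Proposition 3.1.** *Let $D$ be admissible and $K$ nonempty and compact. Let $A_i$ be finite sets with $\mathcal H(A_i,K)\le\delta_i$, where $0<\delta_i\to0$. Then*
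$$\mathcal H\big(\mathcal E(A_i,P_{\delta_i}),\mathcal E(K,D)\big)\to0 .$$
*In case* (i), *every element of $\mathcal E(A_i,P_{\delta_i})$ is within $2\sqrt{\delta_i}+(1+2\|\ell\|)\delta_i$ of $\mathcal E(K,D)$.*

*Proof.* Write $E_i=\mathcal E(A_i,P_{\delta_i})$.

*Case* (i). Let $y\in E_i$. Choose $y'\in K$ within $\delta_i$ of $y$, then $z\in\mathcal E(K,D)$ with $y'-z\in D$, and then $z'\in A_i$ within $\delta_i$ of $z$. The vector $y-z'$ is zero or lies outside $P_{\delta_i}$. In either case,
$$2\delta_i\ge\operatorname{dist}(y-z',D)\ge\sqrt{\delta_i}\,\ell(y-z')\ge\sqrt{\delta_i}\,\big(\|y'-z\|-2\|\ell\|\delta_i\big).$$
This gives the stated estimate.

Conversely, let $z\in\mathcal E(K,D)$, and take $z_i\in A_i$ tending to $z$. There are $y_i\in E_i$ with $z_i-y_i\in P_{\delta_i}$. These differences are bounded, so $\operatorname{dist}(z_i-y_i,D)\to0$. Every cluster point $y$ of $(y_i)$ therefore satisfies $y\in K$ and $z-y\in D$. Hence $y_i\to z$.

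*Case* (ii). Let $z\in\mathcal E(K,D)$, and take $z_i\in A_i$ within $\delta_i$ of $z$. If $z_i-y\in P_{\delta_i}\setminus\{0\}$ for some $y\in A_i$, then $z-y'\in D\setminus\{0\}$ for a point $y'\in K$ within $\delta_i$ of $y$. This is impossible, so $z_i\in E_i$.

Conversely, suppose that $y_i\in E_i$ tends to $y$ along a subsequence, and that $y-z\in D\setminus\{0\}$ for some $z\in K$. Take $z_i\in A_i$ tending to $z$. By openness, $y_i-z_i\in P_{\delta_i}\setminus\{0\}$ for large $i$ in the subsequence, a contradiction.

*Case* (iii). Here $\mathcal E(K,D)$ is a single point $z$, and $E_i$ consists of the minimizers of $w_i=\ell_1+\sqrt{\delta_i}\,\ell_2$ over $A_i$. If $y_i\in K$ is within $\delta_i$ of $E_i$, then $w_i(y_i)\le w_i(z)+2\|w_i\|\delta_i$. Since $\ell_1(y_i)\ge\ell_1(z)$, we also have $\ell_2(y_i)\le\ell_2(z)+2\|w_i\|\sqrt{\delta_i}$. Every cluster point $y\in K$ thus satisfies $\ell_1(y)\le\ell_1(z)$ and $\ell_2(y)\le\ell_2(z)$, so it equals $z$. ∎

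### 3.2. The boundary of a nonadmissible cone.

If $\operatorname{int}D\ne\emptyset$, choose a unit vector $e\in\operatorname{int}D$ and put $\psi(y)=\sup\{t:\ y-te\in D\}$. Up to signs, this is the functional of [4]. It is finite and Lipschitz, with $\operatorname{int}D=\{\psi>0\}$ and $\partial D=\{\psi=0\}$.

If $\operatorname{int}D=\emptyset$, choose a unit vector $e$ orthogonal to $D$ and put $\psi(y)=\langle e,y\rangle$. In both cases,
$$\psi(y+te)=\psi(y)+t,\qquad\psi\ge0\text{ on }D,\qquad\psi\le0\text{ on }-D,\qquad\psi=0\text{ on }\partial D. \tag{3.3}$$

**Proposition 3.2.** *If $D$ is not admissible, one of the following holds.*

(A) *There are points $a_j\in D\cap\partial D$ converging to a point $b\notin D$.*

(B) *The interior of $D$ is nonempty, and there are $a\in D\setminus\{0\}$, $b\in\partial D\setminus D$, and $y_j\to0$ such that $a+y_j\notin D$ and $b+y_j\in\partial D\setminus D$ for all $j$.*

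*Proof.* Suppose that (A) fails, so that $D\cap\partial D$ is closed. Put
$$\partial^+=(D\cap\partial D)\setminus\{0\},\qquad\partial^-=\partial D\setminus D.$$
Since $D$ is not closed, its interior is nonempty, and $\partial^-$ is a nonempty relatively open subset of $\partial D$. Since $D\setminus\{0\}$ is not open, $\partial^+$ is nonempty.

For each $a\in\partial^+$, choose a nonzero linear functional $\ell_a$ that is nonnegative on $D$ and vanishes at $a$. If $\ell_a(b)>0$ for some $a\in\partial^+$ and $b\in\partial^-$, then (B) holds with $y_j=-b/(j+1)$.

Otherwise, every $\ell_a$ vanishes on $\partial^-$. Orthogonal projection is a homeomorphism of $\partial D$ onto $e^\perp$, with inverse $y\mapsto y-\psi(y)e$. Hence $\partial^-$ spans a subspace $H$ of dimension at least $p-1$. It follows that $H$ is the kernel of every $\ell_a$, and so $\partial D\subset H$.

The open half-space $\{\ell_a>0\}$ is connected, meets $D$, and misses $\partial D$. It is therefore contained in $D$. Thus $\partial D=H$, and $D$ is the union of this half-space and the closed pointed cone $D\cap H\ne\{0\}$. In particular, $p\ge2$. If $p=2$, then $D\cap H$ is a ray and $D$ is admissible. Hence $p\ge3$, and $H\setminus\{0\}$ is connected.

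The nonempty closed proper subset $\partial^+$ of $H\setminus\{0\}$ cannot be open. We obtain $a\in\partial^+$ and $y_j\to0$ in $H$ with $a+y_j\notin D$. After discarding finitely many terms, (B) holds with any fixed $b\in\partial^-$. ∎

## 4. A discretization in time, state, control, and cost.

To apply Proposition 3.1, we need a finite approximation of the objective space with a known error. Proposition 4.1 supplies one by the extremal aiming argument of [12]. Estimates of this kind are known [5], and the order in the time step is studied further in [19]. Any explicit bound that tends to zero would serve.

Let $h=T/N$, $t_k=kh$, and $0<d\le h$. Let $U_r\subset U$ be a finite set within distance $r$ of every point of $U$. Let $[\,\cdot\,]$ round each coordinate down to a multiple of $d/\sqrt{n+p}$. For $u_0,\dots,u_{N-1}\in U_r$, define
$$x_{k+1}=[x_k+hf(x_k,u_k)],\qquad c_{k+1}=c_k+[hL(x_k,u_k)],\qquad c_0=0. \tag{4.1}$$
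The states $x_k$ remain in the ball appearing in (2.2). Let $\widehat Y$ be the finite set of all the costs $c_N$, and put
$$\mu=K_FM_Fh+\vartheta(r)+\frac dh,\qquad\delta=\Big(T\exp\big((2K_F+1)T\big)\big(\mu^2+(2M_F+1)^2h\big)\Big)^{1/2}. \tag{4.2}$$

**Proposition 4.1.** *We have $\mathcal H(\widehat Y,\operatorname{cl}Y(x_0))\le\delta$. The piecewise constant extension of any discrete control has a true cost within $\delta$ of its discrete cost.*

*Proof.* Consider a control $u(\cdot)$ and a discrete control $(u_k)$. Set
$$w_k=\Big(x(t_k)-x_k,\ \int_0^{t_k}L(x(t),u(t))\,dt-c_k\Big).$$
Suppose that, for every $k$,
$$\langle w_k,F(x_k,u(t))-F(x_k,u_k)\rangle\le\vartheta(r)\|w_k\|,\qquad t_k\le t<t_{k+1}. \tag{4.3}$$
The increment $w_{k+1}-w_k$ differs by at most $d$ from $\int_{t_k}^{t_{k+1}}(F(x(t),u(t))-F(x_k,u_k))\,dt$. On this interval, $\|x(t)-x_k\|\le\|w_k\|+M_Fh$. Therefore
$$\langle w_k,w_{k+1}-w_k\rangle\le h\|w_k\|(K_F\|w_k\|+\mu),\qquad\|w_{k+1}-w_k\|\le(2M_F+1)h.$$
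It follows that
$$\|w_{k+1}\|^2\le(1+(2K_F+1)h)\|w_k\|^2+h\mu^2+(2M_F+1)^2h^2 .$$
Since $w_0=0$, iteration gives $\|w_N\|\le\delta$.

Given $(u_k)$, its piecewise constant extension satisfies (4.3). Given $u(\cdot)$, choose each $u_k$ in turn to maximize $\langle w_k,F(x_k,\cdot)\rangle$ over $U_r$. Then (4.3) follows from (2.2). ∎

## 5. A convergent dynamic programming equation.

We now write the dynamic programming equation of [7] for (4.1), with an arbitrary order $P$ in place of $D$. Proposition 5.1 identifies its solution, and Theorem 5.2 gives convergence for $P=P_\delta$.

On the finitely many states reached by (4.1), define $\widehat V_N(x)=\{0\}$ and, for $k=N-1,\dots,0$,
$$\widehat V_k(x)=\mathcal E\Big(\bigcup_{u\in U_r}\big([hL(x,u)]+\widehat V_{k+1}([x+hf(x,u)])\big),\,P\Big). \tag{5.1}$$

**Proposition 5.1.** *For every order $P$, we have $\widehat V_0(x_0)=\mathcal E(\widehat Y,P)$.*

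*Proof.* As in [7, Lemma 6.5], sets satisfying $A'\subset A\subset A'+P$ have the same minimal elements. Indeed, a minimal element of $A$ must belong to $A'$, and is minimal there. Conversely, let $y$ be minimal in $A'$, and let $y-z\in P$ with $z\in A$. Choose $z'\in A'$ with $z-z'\in P$. Then $y=z'$, so $y-z\in P\cap-P=\{0\}$.

Let $\widehat Y_k(x)$ be the set of discrete costs accumulated from the state $x$ at stage $k$. Assume that $\widehat V_{k+1}=\mathcal E(\widehat Y_{k+1},P)$. By external stability, the union $A'$ in (5.1) satisfies $A'\subset\widehat Y_k(x)\subset A'+P$. Backward induction completes the proof. ∎

**Theorem 5.2.** *Assume* (2.1), *and let $D$ be admissible. In* (5.1), *take $P=P_\delta$, as defined by* (3.2) *and* (4.2). *Then*
$$\mathcal H\big(\widehat V_0(x_0),V(x_0)\big)\to0\qquad\text{as }h\to0,\ d/h\to0,\ r\to0 .$$
*Backtracking in* (5.1) *gives, for each computed point, a piecewise constant control whose true cost is within $\delta$ of that point. In case* (i), *every computed point is within $2\sqrt\delta+(1+2\|\ell\|)\delta$ of $V(x_0)$.*

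*Proof.* We have $\delta\to0$. Combine Propositions 3.1, 4.1, and 5.1. ∎

*Example 5.3.* Convergence can fail if the order is left unchanged. Take $D=\mathbf R^2_+$, $U=\{0,1\}$, $T=1$, $x_0=0$, $f(x,u)=u$, and $L(x,u)=u(1-2x,-1)$ for $0\le x\le1$. Then $Y(x_0)=\{(s-s^2,-s):0\le s\le1\}$ and $V(x_0)=\{(0,-1)\}$. The Euler costs used in [7] are $(s-s^2+hs,-s)$, with $s=0,h,\dots,1$. The origin is a discrete minimal element for every $h$, and its distance to $V(x_0)$ is one.

## 6. Nonexistence of convergent schemes for the other cones.

We construct a family of problems on which the result of every algorithm is locally constant, while the minimal element set is nowhere continuous. Baire's theorem then excludes convergence. The connection between approximation methods and Baire classes is known; see [20] and [2]. Lemmas 6.1 and 6.2 produce the family, and Theorem 6.3 applies it to the configurations of Proposition 3.2.

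### 6.1. A family of smooth problems.

Let $\Omega=\{0,1\}^{\mathbf N\times\mathbf N}$ with the product topology, where $\mathbf N=\{1,2,\dots\}$. Suppose that problems indexed by $\omega\in\Omega$ share the data $n,U,T,x_0,M_F,K_F,\vartheta$, and that $\omega\mapsto F_\omega(x,u)$ is locally constant for each $(x,u)$. We call them a *test family*.

On a test family, the result of any algorithm is locally constant. Indeed, the finitely many evaluations made at $\omega$ give the same values at all nearby parameters, so the algorithm runs in the same way.

We obtain test families from smooth maps $\Gamma_\omega:\mathbf R^n\to\mathbf R^p$. Assume that their first two derivatives are bounded on compact sets uniformly in $\omega$, and that the Jacobian $\Gamma_\omega'(x)$ is locally constant in $\omega$ for each $x$. Set
$$U=\{0,1\}^n,\qquad T=2,\qquad f(x,u)=u,\qquad L_\omega(x,u)=\chi(x)\Gamma_\omega'(x)u, \tag{6.1}$$
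where $\chi$ is smooth, has compact support, and equals one on $x_0+[0,2]^n$. This is a test family, and $J(u)=\Gamma_\omega(x(T))-\Gamma_\omega(x_0)$. In each application, $\Gamma_\omega(x_0)$ will be independent of $\omega$. We omit this fixed translation and regard
$$Y_\omega=\Gamma_\omega(x_0+[0,2]^n)$$
as the objective space.

**Lemma 6.1.** *Let $Z\subset\mathbf R^n$ be compact and $\varepsilon>0$. For $i\in\mathbf N$, let $O_i$ be a relatively clopen subset of $Z$, and let $S_i$ be an open subset of $\Omega$. There are smooth functions $g_\omega:\mathbf R^n\to[0,\varepsilon]$ with the following properties.*

(a) *Their derivatives of each order are bounded uniformly in $\omega$, and $g_\omega(x)=0$ if $\operatorname{dist}(x,Z)\ge\varepsilon$.*

(b) *For $z\in Z$, we have $g_\omega(z)>0$ if and only if $z\in O_i$ and $\omega\in S_i$ for some $i$.*

(c) *For each $x$, the map $\omega\mapsto\nabla g_\omega(x)$ is locally constant.*

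*Proof.* Each $S_i$ is a countable union of clopen sets. After splitting and renumbering, we may assume that it is clopen. Choose a smooth $\zeta_i:\mathbf R^n\to[0,1]$ that equals one near $O_i$, vanishes near $Z\setminus O_i$, and vanishes at distance at least $\varepsilon/i$ from $Z$. Choose $c_i>0$ with $c_i\|\zeta_i\|_{C^i}\le\varepsilon2^{-i}$, and put
$$g_\omega=\sum_ic_i\mathbf 1_{S_i}(\omega)\zeta_i .$$
Properties (a) and (b) are immediate. At a point of $Z$, all the gradients $\nabla\zeta_i$ vanish. At any other point, all but finitely many vanish. This proves (c). ∎

Call $j\in\mathbf N$ *active* for $\omega$ if $\omega_{ji}=0$ for all $i$. Let $\Omega_0$ be the set of parameters with no active index, and $\Omega_1$ the set with exactly one. Both are dense in $\Omega$, since finitely many prescribed entries can be completed in either way.

**Lemma 6.2.** *Let $e$ be a unit vector, and let $\varphi:\mathbf R^p\to\mathbf R$ be Lipschitz with $\varphi(y+te)=\varphi(y)+t$. Let $v_j\to v$ with $\varphi(v_j)=0$. Let $\rho>0$, and let $\Pi$ be a finite polygonal path starting at $v+\rho e$. After passing to a subsequence contained in $v+\rho B$, there is a test family* (6.1) *with $n=1$ such that*
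$$Y_\omega=\Pi\cup\{v\}\cup\{v_j:\ j\text{ active}\}\cup R_\omega,\qquad R_\omega\subset\{\varphi>0\}\cap(v+2\rho B). \tag{6.2}$$

*Proof.* Let $\lambda\ge1$ be a Lipschitz constant of $\varphi$. Pass to a subsequence with $\lambda\|v_j-v\|<\rho2^{-j}$. Consider the infinite polygon with vertices
$$w_{2j-1}=v+\rho2^{1-j}e,\qquad w_{2j}=v_j .$$
It lies in $v+\rho B$. For $t\ge\rho2^{-j}$ and $0<s\le1$,
$$\varphi\big(v_j+s(v+te-v_j)\big)\ge s\big(t-\lambda\|v-v_j\|\big)>0 .$$
Thus $\varphi$ is positive on each edge, except at its endpoint $v_j$.

Parametrize the polygon by a curve $\gamma$ with $\gamma(1/m)=w_m$. On each interval $[1/(m+1),1/m]$, use a rescaling of one strictly increasing smooth function whose derivatives all vanish at both endpoints. The $k$th derivative of $\gamma$ on this interval is $O(m^{2k}2^{-m/2})$. Hence setting $\gamma=v$ on $(-\infty,0]$ gives a smooth curve, as in the special curve lemma [13, section 2.8]. Let $\gamma$ traverse $\Pi$ in the same manner on $[1,2]$, and remain constant afterwards.

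Apply Lemma 6.1 with $Z=\{0\}\cup\{1/(2j):j\in\mathbf N\}$, $O_j=\{1/(2j)\}$, $S_j=\{\omega:j\text{ is not active}\}$, and $\varepsilon=\min\{\rho,1/2\}$. Take $x_0=0$ and $\Gamma_\omega=\gamma+g_\omega e$. Then $\Gamma_\omega(0)=v$ and $\Gamma_\omega([1,2])=\Pi$. On $(0,1]$, the function $\varphi\circ\Gamma_\omega=\varphi\circ\gamma+g_\omega$ is positive, except at the points $1/(2j)$ with $j$ active. At those points, $\Gamma_\omega=v_j$. ∎

### 6.2. The classification.

**Theorem 6.3.** *Suppose that $D$ is not admissible. There is a family of problems with one state variable, $U=\{0,1\}$, $f(x,u)=u$, and smooth running costs, such that every scheme fails to converge to $V(x_0)$ on at least one of them. The same holds for randomized schemes and convergence in probability.*

A randomized scheme is a scheme that depends on a random seed, with results that are measurable functions of the seed.

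*Proof.* We construct a test family for which
$$\beta(\omega)=\operatorname{dist}\big(0,\mathcal E(Y_\omega,D)\big)$$
is nowhere continuous. Let $e$ and $\psi$ be as in (3.3), and consider the two cases of Proposition 3.2.

*Case* (A). Put $\varphi(y)=-\psi(-y)$, so that $\varphi\le0$ on $-D$ and $\varphi\ge0$ on $D$. Fix $c\in D\setminus\{0\}$. Apply Lemma 6.2 with $v=-b$, $v_j=-a_j$, $\rho=\|b\|/4$, and the path with successive vertices
$$-b+\rho e,\quad-b+Re,\quad c+Re,\quad c,\quad0 .$$
For large $R$, the function $\varphi$ is positive on the first three edges, except possibly at $c$. These edges form a compact set that avoids the origin, as does $v+2\rho B$. Hence there is $\sigma>0$, independent of $\omega$, with $Y_\omega\cap\sigma B\subset[0,c]$.

If $\omega\in\Omega_0$, then (6.2) and $b\notin D$ give $Y_\omega\cap-D=\{0\}$. The origin is minimal, so $\beta(\omega)=0$. If $\omega\in\Omega_1$, then $Y_\omega$ contains some $-a_j\in-D\setminus\{0\}$. No point of $[0,c]$ is minimal, so $\beta(\omega)\ge\sigma$.

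*Case* (B). Put $\varphi(y)=\psi(y+b)$, so that $\{\varphi>0\}=-b+\operatorname{int}D$. Apply Lemma 6.2 with $v=0$, $v_j=y_j$, $\rho=\frac12\min\{\|a\|,\|b\|\}$, and the path with successive vertices
$$\rho e,\quad Re,\quad-a+Re,\quad-a,\quad-a+Re,\quad-b+Re,\quad-b .$$
Let $G=\{-a,-b\}+D$. For large $R$, each edge lies in $\{\varphi>0\}$, in $-a+D$, or in $-b+D$. Also $0\in-a+D$. By (6.2), every point of $Y_\omega$ other than the active $y_j$ belongs to $G$. By (B), no $y_j$ belongs to $G$.

If $\omega\in\Omega_0$, then $\mathcal E(Y_\omega,D)\subset\{-a,-b\}$, so $\beta(\omega)\ge2\rho$. If $\omega\in\Omega_1$, the active point $y_j$ is minimal, because $G+D\subset G$. Hence $\beta(\omega)\le\rho$.

*Conclusion.* Since $\Omega_0$ and $\Omega_1$ are dense, $\beta$ is nowhere continuous in both cases. Suppose that a scheme with results $A_i(\omega)$ converges on the whole family. The functions $\operatorname{dist}(0,A_i(\omega))$ are continuous and converge pointwise to $\beta$. By Baire's theorem, a pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity [11, section 24.B]. This is a contradiction.

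For a randomized scheme, use the expectation of $\arctan\operatorname{dist}(0,A_i(\omega))$. It is continuous in $\omega$ by dominated convergence. Convergence in probability would make it tend to $\arctan\beta(\omega)$, which gives the same contradiction. ∎

**Corollary 6.4.** *Let $D\subset\mathbf R^p$ be a pointed convex cone containing the origin. A convergent scheme for* (P), *in the sense of Definition* 2.1, *exists if and only if $D$ is closed, $D\setminus\{0\}$ is open, or $p=2$ and $D$ is lexicographic. In these cases,* (5.1) *with $P=P_\delta$ provides one.*

*Proof.* Combine Theorems 5.2 and 6.3. ∎

## 7. Convergence to a single minimal element.

When the whole set cannot be approximated, one may still ask for one of its elements, as in [7, section 5]. This is possible for every cone if several successive limits are allowed. We determine their exact number in Theorem 7.1. Its proof occupies sections 7.1 and 7.2.

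Following the idea of the solvability complexity index [8, 2], a *tower of height $k\ge1$* is a family of algorithms returning nonempty compact sets $A_{i_1,\dots,i_k}$ such that
$$\lim_{i_k\to\infty}\cdots\lim_{i_1\to\infty}A_{i_1,\dots,i_k}$$
exists in the sense of Hausdorff for every problem, all inner limits included. The tower *selects a minimal element* if this limit is always a single point of $V(x_0)$.

Define subspaces $H_i$ and cones $D^{(i)}$ by
$$H_0=\mathbf R^p,\qquad D^{(i)}=D\cap H_i,\qquad H_{i+1}=\operatorname{cl}D^{(i)}\cap-\operatorname{cl}D^{(i)} .$$
A reduction of the dimension also underlies the existence proof in [9]. Let $\kappa(D)$ be the first $i$ with $H_{i+1}=\{0\}$, that is, with $\operatorname{cl}D^{(i)}$ pointed.

If $H_{i+1}\ne\{0\}$, choose $e_i$ in the relative interior of $D^{(i)}$. Then
$$e_i+H_{i+1}\subset D,\qquad e_i\in H_i\setminus H_{i+1}. \tag{7.1}$$
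The inclusion holds because the relative interior of a convex cone is preserved by adding elements of its closure. The second assertion follows because $D$ contains no line. Thus the subspaces decrease strictly, and $\kappa(D)\le p-1$. A closed cone has $\kappa(D)=0$, and the lexicographic cone in $\mathbf R^p$ has $\kappa(D)=p-1$.

**Theorem 7.1.** *For every pointed convex cone $D$ containing the origin, the least height of a tower that selects a minimal element of* (P) *is $\max\{1,\kappa(D)\}$.*

### 7.1. Generating a convergent sequence.

Let $C$ be a closed pointed convex cone, with $\ell$ and $C_\eta$ as in (3.1). Let $A_1,A_2,\dots$ be nonempty finite sets, and put $\eta_m=1+1/m$. We modify the recursive procedure of [7, section 5.2] by using a shrinking sequence of dilated cones. All choices are made by a fixed rule.

**Procedure 1.**

*Step 1.* Choose $y_1\in\mathcal E(A_1,C_{\eta_1})$, and set $m=1$.

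*Step 2.* Let $y_m'$ be a point of $A_{m+1}$ nearest to $y_m$.

*Step 3.* Choose $y_{m+1}\in\mathcal E(A_{m+1},C_{\eta_{m+1}})$ with $y_m'-y_{m+1}\in C_{\eta_{m+1}}$. Increase $m$ by one and return to Step 2.

**Proposition 7.2.** *If $K$ is compact and $\mathcal H(A_m,K)\le2^{-m}$ for all $m$, then $y_m$ converges to a point $y\in\mathcal E(K,C)$. Moreover, $\|y_m-y\|\le cm^22^{-m}$, where $c$ depends only on $\|\ell\|$.*

*Proof.* Minimality of $y_m$ gives
$$\operatorname{dist}(y_m-z,C)\ge\eta_m\ell(y_m-z)\qquad\text{for all }z\in A_m. \tag{7.2}$$
Put $\varepsilon_m=2^{1-m}$ and $v=y_m'-y_{m+1}$. Choose $z\in A_m$ within $\varepsilon_m$ of $y_{m+1}$. Since $\|y_m-y_m'\|\le\varepsilon_m$, the vector $y_m-z$ is within $2\varepsilon_m$ of $v$. By (7.2) and Step 3,
$$\eta_{m+1}\ell(v)+2\varepsilon_m\ge\eta_m\ell(v)-4\|\ell\|\varepsilon_m .$$
Hence $\ell(v)\le m(m+1)(2+4\|\ell\|)\varepsilon_m$. Projecting $v$ onto $C$ gives
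$$\|v\|\le\ell(v)+(1+\|\ell\|)\operatorname{dist}(v,C)\le(3+2\|\ell\|)\ell(v).$$
Therefore $\|y_{m+1}-y_m\|=O(m^22^{-m})$. Summation gives a limit $y\in K$ and the estimate.

If $z\in K$ and $y-z\in C$, apply (7.2) to points $z_m\in A_m$ tending to $z$. In the limit, $0\ge\ell(y-z)\ge\|y-z\|$. Thus $y$ is minimal. ∎

To count limits, consider quantities that assign a nonempty finite subset of $\mathbf R^p$ to each problem. Such a quantity has *level* $0$ if an algorithm returns it. It has *level* $k+1$ if there is a sequence of quantities of level $k$ that, for each problem, is eventually equal to it. By induction, any function of finitely many quantities of level $k$ has level $k$.

A bounded set $Q$ depending on the problem is *$k$-approximable* if, for each $\varepsilon>0$, some quantity of level $k$ is within Hausdorff distance $\varepsilon$ of $Q$ for every problem. By Proposition 4.1, $\operatorname{cl}Y(x_0)$ is $0$-approximable.

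**Lemma 7.3.** *Let $Q$ be $k$-approximable.*

(a) *If $Q$ is compact and $C$ is admissible, then $\mathcal E(Q,C)$ is $(k+1)$-approximable.*

(b) *The set $\operatorname{cl}Q$ is the limit of a tower of height $\max\{1,k\}$.*

*Proof.* (a) Proposition 3.1 gives quantities $E_i$ of level $k$ that converge to $\mathcal E(Q,C)$. Fix $\varepsilon>0$ and set $E_1'=E_1$. Set $E_{i+1}'=E_i'$ if $\mathcal H(E_i',E_{i+1})\le\varepsilon$, and $E_{i+1}'=E_{i+1}$ otherwise. Each $E_i'$ has level $k$ and is within $\varepsilon$ of $E_i$. Since $(E_i)$ is a Cauchy sequence, $(E_i')$ is eventually constant. Its final value has level $k+1$ and is within $\varepsilon$ of $\mathcal E(Q,C)$.

(b) The case $k=0$ is immediate. For $k\ge1$, take $A_m$ of level $k$ within $2^{-m}$ of $Q$. Write $A_m$ as the eventual value of quantities $A_{m,i}$ of level $k-1$. Let $m(i)$ be the largest $m\le i$ such that
$$\mathcal H(A_{j,i},A_{j+1,i})\le2^{1-j}\qquad\text{for all }j<m.$$
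The quantity $A_{m(i),i}$ has level $k-1$, so it is obtained from algorithms by $k-1$ limits. For a fixed problem, a fixed $m$, and large $i$, we have $m(i)\ge m$ and $A_{m,i}=A_m$. Then $\mathcal H(A_{m(i),i},Q)\le5\cdot2^{-m}$. One more limit therefore gives $\operatorname{cl}Q$. ∎

*Proof of the upper bound in Theorem* 7.1. Write $\kappa=\kappa(D)$. For $i<\kappa$, choose a linear functional $\ell_i$ that vanishes on $H_{i+1}$ and is positive on $\operatorname{cl}D^{(i)}\setminus H_{i+1}$. This is possible because $\operatorname{cl}D^{(i)}$ is closed and pointed modulo $H_{i+1}$.

Let $Q_0=\operatorname{cl}Y(x_0)$, and let $Q_{i+1}$ be the set of minimizers of $\ell_i$ over $Q_i$. If $y\in Q_{i+1}$, $z\in Q_i$, and $y-z\in D^{(i)}$, then $\ell_i(y-z)=0$. Hence $z\in Q_{i+1}$ and $y-z\in D^{(i+1)}$. It follows that
$$\mathcal E(Q_\kappa,\operatorname{cl}D^{(\kappa)})\subset\mathcal E(Q_\kappa,D^{(\kappa)})\subset\dots\subset\mathcal E(Q_0,D)=V(x_0).$$

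Now $Q_{i+1}=\mathcal E(Q_i,\{\ell_i>0\}\cup\{0\})$, and this cone is admissible. By Lemma 7.3(a), $Q_\kappa$ is $\kappa$-approximable. Apply Procedure 1, with $C=\operatorname{cl}D^{(\kappa)}$, to quantities $A_m$ of level $\kappa$ within $2^{-m}$ of $Q_\kappa$. Each $y_m$ depends only on $A_1,\dots,A_m$, so $\{y_m\}$ has level $\kappa$. By Proposition 7.2, the limit is a $\kappa$-approximable point of $V(x_0)$. Lemma 7.3(b) gives the tower. ∎

### 7.2. A lower bound on the number of limits.

We use the Borel classes $\Sigma^0_k$, $\Pi^0_k$, and $\Delta^0_k=\Sigma^0_k\cap\Pi^0_k$ of $\Omega$, where $\Sigma^0_1$ is the class of open sets. Two standard facts are needed [11, sections 22.C and 24.A].

- If a real function is obtained from continuous functions by $k-1$ successive pointwise limits, its inverse images of open sets belong to $\Sigma^0_k$.
- For $k\ge2$, there are two disjoint $\Sigma^0_k$ sets that no $\Delta^0_k$ set separates.

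Let $\mathcal C\subset[0,1]$ be the ternary Cantor set. A family of nonempty compact sets $W(\omega)\subset\mathcal C^q$ has *type $k$* if
$$W(\omega)=\mathcal C^q\setminus\bigcup_{i:\ \omega\in S_i}O_i$$
for a sequence of sets $S_i\in\Sigma^0_k$ and relatively clopen sets $O_i\subset\mathcal C^q$. Allowing relatively open $O_i$ gives the same notion, since they are countable unions of clopen sets.

**Lemma 7.4.** *Let $W$ have type $k+1$ in $\mathcal C^q$, with $k\ge1$. There is a family $W'$ of type $k$ in $\mathcal C^{q+1}$ such that the points of $W'(\omega)$ with least first coordinate form a set $\{\tau(\omega)\}\times W(\omega)$.*

*Proof.* After splitting and renumbering, assume that $S_i\in\Pi^0_k$. For $I\subset\mathbf N$, define the continuous function
$$G_I(z)=\sum_{i\ge1}2\cdot3^{-i}\,\mathbf 1[\,i\in I\text{ or }z\in O_i\,],$$
which takes values in $\mathcal C$. Put $I(\omega)=\{i:\omega\notin S_i\}$ and
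$$W'(\omega)=\{(t,z)\in\mathcal C\times\mathcal C^q:\ t\ge G_{I(\omega)}(z)\}.$$
We have $G_{I(\omega)}(z)\ge\tau(\omega):=\sum_{i\in I(\omega)}2\cdot3^{-i}$, with equality exactly when $z\in W(\omega)$. This proves the assertion about the first coordinate.

A point $(t,z)$ lies outside $W'(\omega)$ if and only if $t<G_I(z)$ for some finite $I\subset I(\omega)$. For each of the countably many finite sets $I$, the condition $t<G_I(z)$ is open, and the condition $I\subset I(\omega)$ defines a $\Sigma^0_k$ set. Hence $W'$ has type $k$. ∎

*Proof of the lower bound in Theorem* 7.1. We may assume that $\kappa=\kappa(D)\ge2$. Take disjoint sets $S^0,S^1\in\Sigma^0_\kappa$ that no $\Delta^0_\kappa$ set separates. The family
$$W_1(\omega)=\{s\in\{0,1\}:\ \omega\notin S^s\}$$
has type $\kappa$ in $\mathcal C$. Applying Lemma 7.4 a total of $\kappa-1$ times gives a family $W_\kappa$ of type $1$ in $Z=\mathcal C^\kappa$.

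Lemma 6.1, with $\varepsilon=1$, gives functions $g_\omega$ whose zeros in $Z$ form $W_\kappa(\omega)$. Let $g\ge0$ be a smooth function with zero set $Z$. Take $e_0,\dots,e_{\kappa-1}$ from (7.1), and take $e_\kappa\in H_\kappa\setminus\{0\}$. These vectors are independent. Consider the test family (6.1) with $n=\kappa$, $x_0=(-1,\dots,-1)$, and
$$\Gamma_\omega(x)=(g(x)+g_\omega(x))\,e_0+x_1e_1+\dots+x_\kappa e_\kappa .$$

By (7.1), a vector $\sum t_ie_i$ belongs to $D\setminus\{0\}$ whenever its first nonzero coefficient is positive and has index less than $\kappa$. Every minimal element of $Y_\omega$ must therefore minimize $t_0,\dots,t_{\kappa-1}$ in turn. The first minimization leaves the points with $x\in W_\kappa(\omega)$. By Lemma 7.4, the remaining ones force $t_\kappa\in W_1(\omega)$.

Suppose that a tower of height at most $\kappa-1$ selects a minimal element, and let $\beta(\omega)\in\{0,1\}$ be its coefficient $t_\kappa$. Extend $t_\kappa$ to a linear functional on $\mathbf R^p$. Its maximum over a compact set is continuous for the Hausdorff distance. Hence $\beta$ is obtained from locally constant functions by at most $\kappa-1$ limits, and $\{\beta=1\}$ belongs to $\Delta^0_\kappa$. This set contains $S^0$ and misses $S^1$, a contradiction. ∎

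## 8. Extensions.

Theorem 5.2 applies to nonautonomous data that are Lipschitz in time, since time can be added as a state variable. A terminal cost $\Phi$ with Lipschitz constant $K_\Phi$ can also be included. The proof of Proposition 4.1 bounds the error in the final state, so it suffices to set $\widehat V_N(x)=\{\Phi(x)\}$ and to multiply $\delta$ by $1+K_\Phi$.

For some nonadmissible cones, a second limit recovers the whole set.

**Proposition 8.1.** *If $D$ is not admissible and $D\cap\partial D$ is closed, the least height of a tower converging to $\operatorname{cl}V(x_0)$ for every problem is two. This applies to every nonadmissible cone in $\mathbf R^2$.*

*Proof.* The convex hull of the unit vectors of $D\cap\partial D$ is a compact subset of $D\setminus\{0\}$. It generates a closed pointed convex cone $C$ with $D=\operatorname{int}D\cup C$.

Let $K=\operatorname{cl}Y(x_0)$ and $W=\mathcal E(K,\operatorname{int}D\cup\{0\})$, which is compact. Since $C+\operatorname{int}D\subset\operatorname{int}D$, we have $K\cap(W-C)\subset W$. Therefore $V(x_0)=\mathcal E(W,C)$. Lemma 7.3 gives a tower of height two, and Theorem 6.3 excludes height one. In the plane, $D\cap\partial D$ consists of the origin and at most two rays, so it is closed. ∎

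Finally, Theorem 5.2 cannot be extended to terminal constraints without further assumptions.

**Proposition 8.2.** *Let $p\ge2$, and let $D\ne\{0\}$ be closed. No scheme converges for all feasible smooth problems with two state variables, $U=\{0,1\}$, and the constraint $x_2(T)=0$.*

*Proof.* Since $\mathbf R^p\setminus\{0\}$ is connected, there is a nonzero $a\in D\cap\partial D$. Choose $y_j$ with $a+y_j\notin D$ and $\|y_j\|\le2^{-j}\|a\|$. As in Lemma 6.2, construct a smooth curve $\gamma$, locally constant outside $[0,2]$, with $\gamma(0)=0$, $\gamma(1/(2j))=y_j$, and $\gamma(2)=-a$.

Let $g_\omega$ be as in that lemma, and let $g\ge0$ be smooth with zero set $\{0,2\}\cup\{1/(2j):j\in\mathbf N\}$. Take $T=2$, $x_0=0$, and
$$f_\omega(x,u)=\big(u,\ \chi(x_1)(g+g_\omega)'(x_1)u\big),\qquad L(x,u)=\gamma'(x_1)u,$$
with $\chi$ as in (6.1). This is a test family, and $x_2(T)=(g+g_\omega)(x_1(T))$. The feasible costs are therefore $0$, $-a$, and the active $y_j$.

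The distance from the origin to the minimal element set is $\|a\|$ on $\Omega_0$ and at most $\|a\|/2$ on $\Omega_1$. It is nowhere continuous, and the proof ends as for Theorem 6.3. ∎
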